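# Covariate Shift by Sequential Kernel Mean Matching

Claude

*Autonomous unpublished manuscript*

The risk bound of Gretton et al. [2009] for kernel mean matching has order $n^{-1/2}$, provided the expected loss lies in the reproducing kernel Hilbert space (RKHS) used for matching. We show that this smoothness can come from the density ratio instead, or be shared between the two in any proportion. To do so we assign the weights one at a time, without using the labels. For every bounded kernel we obtain a transductive bound, uniform over a class of losses, whose bias term is a product of two approximation errors. If the ratio and the expected loss have smoothness $a$ and $b$, on a scale from $0$ (bounded) to $1$ (in the RKHS), the rate is $n^{-\min(a+b,1)/2}$, with at most a logarithmic factor for classes of finite VC dimension. The original bound is the case $(a,b)=(0,1)$. No estimator achieves a better exponent for all kernels, and the original quadratic program does not achieve this one.

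## 1 Introduction

We observe $n$ labelled points $(x_i,y_i)$ drawn iid from $\mathrm P_{\rm tr}$ and, independently, $m$ unlabelled points $x_j^{\rm te}$ drawn iid from $\mathrm P_{\rm te}$. We seek weights $w_1,\dots,w_n$, computed from the inputs alone, that turn training losses into estimates of the test risk.

Kernel mean matching (KMM) finds such weights by bringing the two sample means together in an RKHS. Its main guarantee is Corollary 1.9 of Gretton et al. [2009]. For losses that are linear in feature space, and combined with their Lemma 1.5, it gives a uniform error of order $\sqrt{B^2/n+1/m}$, where $B$ bounds the density ratio. Linearity is restrictive. For instance, the expected misclassification loss usually jumps at the decision boundary, and then it lies in the RKHS of no continuous kernel.

Later work can be compared through the smoothness $a$ of the ratio and $b$ of the expected loss, defined in Section 2. Take $m=n$.

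1. Yu and Szepesvári [2012] prove the rate $n^{-b/2}$ for KMM and a single loss. Hirshberg et al. [2019] give a finer analysis of penalized weights when the expected loss is in the RKHS. A faster rate stated by Lam et al. [2020] is discussed in Section 6.
2. One can estimate the ratio [Kanamori et al., 2012, Gizewski et al., 2022] and pay its $L_2$ error. Without conditions on the spectrum of the kernel, the usual order of that error is $n^{-a/(2a+2)}$.
3. Doubly robust methods pay the product of two $L_2$ errors [Chernozhukov et al., 2018, Lee and Ma, 2025]. Newey and Robins [2018] and Gu et al. [2026] refine this for series estimators and black-box learners.
4. For a single functional and Hölder classes on $\mathbb R^\ell$, higher order influence functions reach $n^{-1/2}$ once the two Hölder exponents sum to more than $\ell/2$ [Robins et al., 2008, Liu et al., 2017]. The principle that the two smoothness levels add is due to this line of work.

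The basic bounds in the first three items give the following exponents of $1/n$.

| Bound | Exponent | $(a,b)=(0,1)$ | $(\frac12,\frac12)$ | $(1,0)$ |
|---|---|---|---|---|
| KMM | $b/2$ | $1/2$ | $1/4$ | $0$ |
| $L_2$ error of the ratio | $\frac a{2a+2}$ | $0$ | $1/6$ | $1/4$ |
| Product of $L_2$ errors | $\frac a{2a+2}+\frac b{2b+2}$ | $1/4$ | $1/3$ | $1/4$ |
| This paper | $\frac12\min(a+b,1)$ | $1/2$ | $1/2$ | $1/2$ |

To our knowledge, the last row has not been obtained for general kernels by any estimator. We obtain it on arbitrary domains, uniformly over a loss class, with one weight vector that depends on neither $a$ nor $b$. Our standing assumption is the usual one.

**Assumption 1** *The conditional law $\mathrm P(y|x)$ is the same for training and test data. The ratio $\beta(x)=d\mathrm P_{\rm te}(x)/d\mathrm P_{\rm tr}(x)$ exists and is at most $B$.*

Section 2 fixes notation. Section 3 constructs the weights and bounds their imbalance, and Section 4 derives the risk estimates. Section 5 compares the weights with those of the quadratic program, and Section 6 gives the lower bound. Proofs are collected in Section 8.

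## 2 Sample Reweighting

### 2.1 The error of a weighted sample

Let $\mathcal F$ be a separable RKHS with norm $\|\cdot\|$, kernel $k$ and measurable feature map $\Phi(x)=k(x,\cdot)$, scaled so that $\|\Phi(x)\|\le1$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of $L_2(\mathrm P_{\rm tr})$. For a random variable, $\|Z\|_{L^p}=(\mathbf E|Z|^p)^{1/p}$. The letter $c$ denotes absolute constants that may change between occurrences.

For a loss $l(x,y,\theta)$, put $g_\theta(x)=\mathbf E_{y|x}\,l(x,y,\theta)$. The transductive error is
$$\mathcal E(\theta)=\frac1n\sum_{i=1}^n w_i\,l(x_i,y_i,\theta)-\frac1m\sum_{j=1}^m g_\theta(x_j^{\rm te}).$$
With $\hat\mu=\frac1m\sum_j\Phi(x_j^{\rm te})$, the effective sample size and the matching error are
$$M=\frac{n^2}{\sum_i w_i^2},\qquad \epsilon=\Big\|\frac1n\sum_i w_i\Phi(x_i)-\hat\mu\Big\|.$$

Call a loss class *linear* if $\|g_\theta\|\le C$ and $l(x,y,\theta)=\langle\Upsilon(x,y),\Lambda_\theta\rangle$ in some separable Hilbert space, with $\|\Lambda_\theta\|\le C$ and $\|\Upsilon\|\le R$. For such classes, Gretton et al. [2009] show that with probability at least $1-\delta$,
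$$\sup_\theta|\mathcal E(\theta)|\le\frac{(2+\sqrt{2\log(2/\delta)})\,CR}{\sqrt M}+C\epsilon. \tag{1}$$

We shall also allow the following classes, which need have no relation to the kernel.

**Assumption 2** *The loss class is countable and $|l|\le1$. There is $d\ge1$ such that, for every probability measure $\nu$ on $\mathcal X\times\mathcal Y$ and every $u\in(0,1]$, the class contains a $u$-net in $L_2(\nu)$ of size at most $(e/u)^d$.*

Countability only ensures measurability. The covering condition holds for VC-subgraph classes, with $d$ a constant multiple of the VC index [van der Vaart and Wellner, 1996, Theorem 2.6.7].

### 2.2 Smoothness

For $h\in L_2(\mathrm P_{\rm tr})$ and $\lambda>0$, define the approximation error
$$\mathcal A_\lambda(h)=\min_{f\in\mathcal F}\big(\|h-f\|_2^2+\lambda\|f\|^2\big)^{1/2}.$$
Always $\mathcal A_\lambda(h)\le\|h\|_2$, and $\mathcal A_\lambda(h)\le\sqrt\lambda\|h\|$ when $h\in\mathcal F$. A problem has *smoothness* $(a,b)\in[0,1]^2$, with constant $\kappa\ge1$, if
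$$\mathcal A_\lambda(\beta)\le\kappa\lambda^{a/2}\quad\text{and}\quad\sup_\theta\mathcal A_\lambda(g_\theta)\le\kappa\lambda^{b/2}\qquad\text{for }0<\lambda\le1. \tag{2}$$
The condition $\inf_{\|f\|\le r}\|g-f\|_2=O(r^{-\vartheta/2})$ of Yu and Szepesvári [2012] gives $b=\vartheta/(\vartheta+2)$.

## 3 Distribution Matching

### 3.1 Sequential matching and its relation to stochastic approximation

Fix $\lambda>0$ and let $\gamma=1/(n\lambda)$. Starting from $f_0=0$, set
$$w_i=f_{i-1}(x_i),\qquad f_i=f_{i-1}+\gamma\big(\hat\mu-w_i\Phi(x_i)\big). \tag{3}$$
In terms of the kernel,
$$w_i=\gamma\Big[\frac{i-1}{m}\sum_{j=1}^m k(x_i,x_j^{\rm te})-\sum_{s<i}w_s\,k(x_i,x_s)\Big]. \tag{4}$$
Each point is weighted by the mismatch that its predecessors have left at its location. The computation takes $O(n^2+nm)$ kernel evaluations.

The recursion is constant-step stochastic gradient descent [Bach and Moulines, 2013] on the least squares criterion of Kanamori et al. [2012]. A similar recursion is used for ratio estimation by de la Concha et al. [2024]. Our use of it differs in that the step is too large for the iterates to be accurate estimates of $\beta$. What matters is that (3) is linear and that $f_{i-1}$ is independent of $x_i$, so the bias can be computed exactly. Kong and Valiant [2018] use the triangular part of a Gram matrix, as in (4), for a related unbiasedness property.

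To control moments of order $p$ we require
$$p\ge4,\qquad\lambda\ge c_0\,p\Big(\frac1n+\frac1{Bm}\Big), \tag{5}$$
where $c_0$ is an absolute constant fixed in Section 8. Step sizes of order $1/p$ are familiar in linear stochastic approximation [Durmus et al., 2021]. Since $B\ge1$, the choice $\lambda=2c_0p/\min(n,m)$ is valid without knowledge of $B$.

### 3.2 Reweighted means in feature space

The weights retain the two properties needed in (1).

**Lemma 3** *Under Assumption 1 and (5), $\mathbf E\frac1n\sum_iw_i^2\le36B$. Moreover, with probability at least $1-e^{-p}$,*
$$\epsilon\le17\sqrt{B\lambda}\qquad\text{and}\qquad M\ge\frac n{300B}.$$

### 3.3 Reweighted means of arbitrary functions

For a bounded measurable $g$, define the imbalance
$$D(g)=\frac1n\sum_iw_i\,g(x_i)-\frac1m\sum_jg(x_j^{\rm te}).$$
The next lemma is the central estimate. The function $g$ and the ratio $\beta$ enter it in the same way.

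**Lemma 4** *Under Assumption 1 and (5), every bounded measurable $g$ satisfies*
$$\|D(g)\|_{L^p}\le8\,\big(\mathcal A_\lambda(g)+\|g\|_\infty\sqrt\lambda\big)\big(\mathcal A_\lambda(\beta)+B\sqrt\lambda\big).$$

No eigenvalue or eigenfunction of the kernel appears. Chaining makes the estimate uniform.

**Lemma 5** *Let Assumptions 1 and 2 and (5) hold. Suppose that*
$$\sqrt\lambda\le\rho\le1,\qquad\sup_\theta\mathcal A_\lambda(g_\theta)\le\rho,\qquad p\ge6d\log(e/\rho). \tag{6}$$
*Then with probability at least $1-4e^{-p}$,*
$$\sup_\theta|D(g_\theta)|\le c\,\rho\,\big(\mathcal A_\lambda(\beta)+B\sqrt\lambda\big).$$

For $\rho=1$, the middle condition in (6) holds whatever $\mathrm P(y|x)$ may be.

## 4 Risk Estimates

### 4.1 Transductive Bounds

The error $\mathcal E(\theta)$ is the sum of $D(g_\theta)$ and the label noise $\frac1n\sum_iw_i(l(x_i,y_i,\theta)-g_\theta(x_i))$. The weights do not involve the labels, so the noise can be treated as in Gretton et al. [2009].

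**Lemma 6** *Conditionally on all inputs, with probability at least $1-\delta/2$, the quantity $\sup_\theta|\mathcal E(\theta)-D(g_\theta)|$ is at most $c\sqrt{(d+\log(2/\delta))/M}$ under Assumption 2. For a linear class the same holds with the bound $(1+\sqrt{2\log(2/\delta)})CR/\sqrt M$.*

Putting the lemmas together gives our main result.

**Theorem 7** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $p\ge\log(10/\delta)$ and $\lambda$ satisfy (5). Use the weights (3). In each of the following cases, with probability at least $1-\delta$, we have $M\ge n/(300B)$ and the stated bound.*

*(i) If Assumption 2 and (6) hold, then*
$$\sup_\theta|\mathcal E(\theta)|\le c\sqrt{\frac{d+\log(2/\delta)}M}+c\,\rho\,\big(\mathcal A_\lambda(\beta)+B\sqrt\lambda\big).$$

*(ii) If the class is linear, then*
$$\sup_\theta|\mathcal E(\theta)|\le\frac{(1+\sqrt{2\log(2/\delta)})\,CR}{\sqrt M}+17\,C\sqrt{B\lambda}.$$

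**Proof.** For (i), combine Lemmas 3, 5 and 6. The failure probability is at most $5e^{-p}+\delta/2\le\delta$. For (ii), combine Lemmas 3 and 6 with $|D(g_\theta)|\le C\epsilon$. ∎

With the smallest admissible $p$ and $\lambda$, part (ii) has order $\sqrt{\log(2/\delta)(B/n+1/m)}$. This recovers the original guarantee, with $B$ in place of $B^2$. Part (i) gives the new rates.

**Corollary 8** *Let Assumptions 1 and 2 hold and put $n_0=\min(n,m)$. Take $\lambda=2c_0p/n_0$, with $p$ as below, and suppose $\lambda\le1$.*

*(i) Let $p=6d\log(en_0)+\log(10/\delta)$. If (2) holds, then with probability at least $1-\delta$,*
$$\sup_\theta|\mathcal E(\theta)|\le c\sqrt{\frac{B(d+\log(2/\delta))}n}+c\,\kappa(\kappa+B)\Big(\frac p{n_0}\Big)^{(a+b)/2}.$$

*(ii) Let $p=6d+\log(10/\delta)$. If $\beta\in\mathcal F$, then for every $\mathrm P(y|x)$, with probability at least $1-\delta$,*
$$\sup_\theta|\mathcal E(\theta)|\le c\,\|\beta\|\sqrt{\frac{d+\log(2/\delta)}{n_0}}.$$

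**Proof.** For (i), take $\rho=\min(1,\kappa\lambda^{b/2})$ in Theorem 7. Then $\rho\ge\sqrt\lambda\ge1/n_0$, so (6) holds. For (ii), take $\rho=1$ and $B=\|\beta\|$, which bounds $\|\beta\|_\infty$. ∎

The weights in (i) do not depend on $a$, $b$, $\kappa$ or $B$. Part (ii) gives the classical VC rate for the misclassification loss under an unknown shift, with no condition on the labels. Both parts also hold for the population risk $\mathbf E_{\rm te}\,g_\theta$, after adding the usual sampling error $c\sqrt{(d+\log(2/\delta))/m}$ and doubling the failure probability.

### 4.2 Bounds in Expectation and a Limit Law

For a single loss no logarithm is needed, and above the threshold $a+b=1$ the leading term can be identified.

**Corollary 9** *Let Assumption 1 and (2) hold for a single loss with $|l|\le1$.*

*(i) If $\lambda=8c_0/n_0\le1$, then*
$$\|\mathcal E\|_{L^2}\le6\sqrt{B/n}+8(\kappa+1)(\kappa+B)\lambda^{(a+b)/2}.$$

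*(ii) If $a+b>1$, $m=n$ and $\lambda=(\log n)/n$, then $\sqrt n\,\mathcal E$ converges in law to a centred Gaussian with variance $\mathbf E_{\rm tr}[\beta(x)^2\,\mathbf{Var}(l\,|\,x)]$.*

This is the limit law of the doubly robust estimator that is given the true ratio and the true expected loss.

## 5 The Connection to the Quadratic Program

The original method minimizes $\epsilon$ subject to $0\le w_i\le B$ and a tolerance on $|\frac1n\sum_iw_i-1|$. A better analysis of that program could not give Corollary 8. Consider the kernel
$$k(x,x')=\tfrac12\big(1+\mathbf 1\{x=x'\}\big)\quad\text{on a countably infinite set.} \tag{7}$$

**Proposition 10** *Take the kernel (7), $m=n$, a fixed cap $B>1$, and a tolerance of at least $2/n$. There are distributions $\mathrm P_{\rm tr}=\mathrm P_{\rm te}$, depending on $n$, with $y\in\{0,1\}$ and $l=y$, for which every solution of the quadratic program has*
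$$|\mathcal E|=\frac{1+o_P(1)}{\log^2n}.$$

Here $\beta\equiv1$ has norm at most $\sqrt2$, so the sequential weights have error $O_P(n^{-1/2})$ on the same distributions.

Unlike the solution of the program, the weights (3) can be negative. The box constraint can be restored if the training labels may be used.

**Remark 11** Under Assumption 2, let $w'\in[0,B]^n$ minimize the convex function $\sup_\theta|\frac1n\sum_i(w_i'-w_i)\,l(x_i,y_i,\theta)|$. The vector $(\beta(x_i))_i$ is feasible. By the triangle inequality, the uniform error of $w'$ is therefore at most twice that of $w$ plus that of the true importance weights. The classes $\{\beta l/B\}$ and $\{g_\theta\}$ satisfy the covering condition, so the standard uniform deviation bound makes the last error at most $c\sqrt{(d+\log(2/\delta))(B^2/n+1/m)}$ with probability $1-\delta$. Thus $w'$ attains the same exponents.

## 6 Optimality of the Exponent

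An exponent above $1/2$ is impossible already for estimating the mean of a coin. Below the threshold we have the following bound.

**Theorem 12** *Take the kernel (7), $m=n$, $y\in\{0,1\}$ and $l=y$. Let $a,b\ge0$ with $a+b<1$. For all large $n$ and every estimator $T$ based on the labelled training sample and the test inputs, there is a problem satisfying Assumption 1 with $B=2$ and (2) with $\kappa=4$ for which*
$$\mathrm P\Big\{\Big|T-\frac1m\sum_jg(x_j^{\rm te})\Big|\ge n^{-(a+b)/2}e^{-c\sqrt{\log n}}\Big\}\ge\frac13.$$
*The same holds with $\mathbf E_{\rm te}\,g$ as the target.*

Together with Corollary 9, this shows that the minimax exponent over bounded kernels is $\min(a+b,1)/2$. In particular, the rate $n^{-1/2}$ can be guaranteed exactly when $a+b\ge1$.

Lam et al. [2020, Theorem 1] state the rate $n^{-b/(1+b)}$ for a regression-corrected KMM estimator, with no smoothness of $\beta$. For $0<b<1$, Theorem 12 with $a=0$ shows that this rate cannot hold with a constant depending only on $B$, the kernel bound and the smoothness parameters. The problems in our proof also satisfy their range condition with bounded norm.

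## 7 Conclusion

Assigning the weights sequentially replaces the bias term of the KMM bound by a product of approximation errors. The linearity assumption can then be weakened in proportion to the smoothness of the density ratio, and dropped for VC classes when the ratio lies in the RKHS.

Some limitations remain. The label-free weights are signed, so they need not preserve convexity of a training objective. The parameter $\lambda$ depends on $d$ and $\delta$, and we have not optimized the absolute constants. The lower bound is a worst case over kernels and matches up to a factor $e^{c\sqrt{\log n}}$. Particular kernels may permit faster rates.

## 8 Proofs

We use two published inequalities.

**Theorem 13** [Pinelis, 1994, Theorem 4.1] *There is an absolute constant $c_1\ge1$ such that, for martingale differences $\xi_s$ in a separable Hilbert space and $p\ge2$,*
$$\Big\|\,\big\|\textstyle\sum_s\xi_s\big\|\,\Big\|_{L^p}\le c_1\sqrt p\,\Big\|\big(\textstyle\sum_s\mathbf E_{s-1}\|\xi_s\|^2\big)^{1/2}\Big\|_{L^p}+c_1p\,\Big\|\max_s\|\xi_s\|\Big\|_{L^p}.$$

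**Theorem 14** [Haussler, 1992; see also Györfi et al., 2002, Theorem 11.6] *Let $u>0$, and let $\mathcal H$ be a countable class of functions with values in $[0,2]$ whose empirical $L_1$ covering numbers at radius $u/16$ are at most $\mathcal N$. For $n$ iid points,*
$$\mathrm P\Big\{\exists h\in\mathcal H:\ \frac1n\sum_ih(x_i)>3\,\mathbf Eh+u\Big\}\le4\mathcal Ne^{-nu/128}.$$

We set $c_0=(32c_1)^2$. Condition (5) then gives
$$c_1\sqrt{p\gamma}\le\tfrac1{32},\qquad c_1\sqrt{p/m}\le\tfrac1{32}\sqrt{B\lambda}. \tag{8}$$
For sums over training points, $\mathbf E_{s-1}$ conditions on the test inputs and on $x_1,\dots,x_{s-1}$. Since $I-\gamma\,\Phi(x)\otimes\Phi(x)$ is a contraction, $\|f_t\|\le\gamma t$, so all moments below are finite. We abbreviate
$$\Delta=\mathcal A_\lambda(\beta)+B\sqrt\lambda,\qquad\mu=\mathbf E_{\rm te}\Phi(x).$$

Theorem 13 and (8), applied to the test sample, give for every fixed bounded $h$
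$$\Big\|\frac1m\sum_jh(x_j^{\rm te})-\mathbf E_{\rm te}h\Big\|_{L^p}\le c_1\sqrt{\frac{pB}m}\,\|h\|_2+\frac{2c_1p}m\|h\|_\infty\le B\sqrt\lambda\,\|h\|_2+B\lambda\|h\|_\infty. \tag{9}$$
In the same way,
$$\big\|\,\|\hat\mu-\mu\|\,\big\|_{L^p}\le\min\Big\{2,\ c_1\sqrt{\frac pm}+\frac{2c_1p}m\Big\}\le3c_1\sqrt{\frac pm}\le\sqrt{B\lambda}. \tag{10}$$

**Proof of Lemma 3.** Define nonnegative random variables by
$$F^2=\lambda\max_{t\le n}\|f_t\|^2,\qquad U^2=\frac1n\sum_{t=1}^nw_t^2,\qquad V^2=\frac1n\sum_{t=1}^n\|f_{t-1}\|_2^2,$$
and let $z=\|\max(F,U)\|_{L^p}$.

We first compare $V$ with $U$. The difference $U^2-V^2$ is the sum of the martingale differences $(w_t^2-\|f_{t-1}\|_2^2)/n$. Each is at most $\gamma F^2$ in absolute value, and their conditional variances sum to at most $\gamma F^2V^2$. Theorem 13 with exponent $p/2$, Hölder's inequality and (8) yield
$$\|V\|_{L^p}^2\le z^2+c_1\sqrt{p\gamma}\,z\|V\|_{L^p}+c_1p\gamma z^2\le\tfrac32z^2+\tfrac12z\|V\|_{L^p}.$$
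Hence $\|V\|_{L^p}\le\frac32z$.

Next we expand the square in (3). As $\gamma\le1/2$, we have $\gamma^2\|\hat\mu-w_t\Phi(x_t)\|^2\le\gamma(1+w_t^2)$, and so
$$\|f_t\|^2-\|f_{t-1}\|^2\le\gamma\big(1+2\langle f_{t-1},\hat\mu\rangle-w_t^2\big).$$
Because $\|\beta\|_2^2\le B$, we also have $\langle f,\hat\mu\rangle\le\sqrt B\|f\|_2+\|f\|\,\|\hat\mu-\mu\|$. Multiplying by $\lambda$ and summing up to any $T\le n$ gives
$$\lambda\|f_T\|^2+\frac1n\sum_{t\le T}w_t^2\le1+2\sqrt B\,V+2F\,\frac{\|\hat\mu-\mu\|}{\sqrt\lambda}.$$
The right side therefore bounds $\max(F,U)^2$. Taking $L^{p/2}$ norms and using (10), we get $z^2\le1+5\sqrt B\,z$, so $z\le6\sqrt B$.

In particular $\mathbf EU^2\le36B$. By Markov's inequality, $\max(F,U)\le6e\sqrt B$ with probability at least $1-e^{-p}$. The claims follow from $M=n/U^2$ and $\epsilon=\lambda\|f_n\|\le\sqrt\lambda F$. ∎

**Proof of Lemma 4.** There are four steps.

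*Step 1: the noiseless recursion.* Let $\iota:\mathcal F\to L_2(\mathrm P_{\rm tr})$ be the inclusion map, and put $\Sigma=\iota^*\iota$ and $L=\iota\iota^*$. Both operators have spectrum in $[0,1]$, and $\mu=\iota^*\beta$. Solving the quadratic problem that defines $\mathcal A_\lambda$ gives
$$\mathcal A_\lambda(h)^2=\lambda\langle h,(L+\lambda)^{-1}h\rangle_2.$$
For $0\le t\le n$ and $u\in[0,1]$, let
$$G_t(u)=\gamma\sum_{s=0}^{t-1}(1-\gamma u)^s,\qquad\text{so that}\qquad0\le G_t(u)\le\min\Big(\frac1\lambda,\frac1u\Big)\le\frac2{\lambda+u}. \tag{11}$$
For $h\in L_2(\mathrm P_{\rm tr})$, put $h^{[t]}=G_t(\Sigma)\iota^*h\in\mathcal F$. Then $h-h^{[t]}=(I-\gamma L)^th$ in $L_2(\mathrm P_{\rm tr})$, and
$$\|h^{[t]}\|^2\le\frac{2\mathcal A_\lambda(h)^2}\lambda,\qquad\frac1n\sum_{t=0}^{n-1}\|h-h^{[t]}\|_2^2\le2\mathcal A_\lambda(h)^2, \tag{12}$$
$$\Big|\frac1n\sum_{t=0}^{n-1}\langle\beta,h-h^{[t]}\rangle_2\Big|\le2\,\mathcal A_\lambda(\beta)\,\mathcal A_\lambda(h). \tag{13}$$
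The first bound in (12) follows from $uG_t(u)^2\le G_t(u)$ and (11). The second follows from
$$\frac1n\sum_{t<n}(1-\gamma u)^{2t}\le\frac1n\sum_{t<n}(1-\gamma u)^t=\lambda G_n(u).$$
For (13), apply the Cauchy–Schwarz inequality to the positive operator $\lambda G_n(L)$.

*Step 2: a martingale estimate.* Let
$$K=\sup_{t\le n}\,\sup_x\|f_t(x)\|_{L^p},\qquad\zeta_s(h)=w_sh(x_s)-\langle f_{s-1},h\rangle_2.$$
For fixed $h$, $\zeta_s(h)$ is a martingale difference. We claim that deterministic functions $h_1,\dots,h_t$ with $\|h_s\|_\infty\le H$ and $\gamma\sum_s\|h_s\|_2^2\le H^2$ satisfy
$$\Big\|\gamma\sum_{s=1}^t\zeta_s(h_s)\Big\|_{L^p}\le\frac{KH}2. \tag{14}$$
By Minkowski's integral inequality,
$$\Big\|\sum_s\mathbf E_{s-1}\zeta_s(h_s)^2\Big\|_{L^{p/2}}\le\sum_s\int\|f_{s-1}(x)\|_{L^p}^2\,h_s(x)^2\,d\mathrm P_{\rm tr}(x)\le\frac{K^2H^2}\gamma.$$
Since $x_s$ is independent of $f_{s-1}$,
$$\sum_s\mathbf E|\zeta_s(h_s)|^p\le2^pK^p\sum_s\int|h_s|^p\,d\mathrm P_{\rm tr}\le\frac{(2KH)^p}\gamma.$$
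Theorem 13 thus bounds the left side of (14) by $c_1KH(\sqrt{p\gamma}+2p\gamma^{1-1/p})$. Now $p\gamma^{1-1/p}=p^{1/p}(p\gamma)^{1-1/p}\le2\sqrt{p\gamma}$, and (8) proves the claim.

*Step 3: pointwise moments of the iterates.* Let $S=I-\gamma\Sigma$ and $\eta_s=w_s\Phi(x_s)-\Sigma f_{s-1}$, so that $\langle\eta_s,h\rangle=\zeta_s(h)$ for $h\in\mathcal F$. The recursion reads $f_t=Sf_{t-1}+\gamma\hat\mu-\gamma\eta_t$. Unrolling it, as in Polyak and Juditsky [1992], gives
$$f_t=G_t(\Sigma)\hat\mu-\gamma\sum_{s=1}^tS^{t-s}\eta_s=\beta^{[t]}+G_t(\Sigma)(\hat\mu-\mu)-\gamma\sum_{s=1}^tS^{t-s}\eta_s. \tag{15}$$
Evaluate the three terms on the right at a fixed point $x$.

The first is at most $\sqrt{2/\lambda}\,\mathcal A_\lambda(\beta)$ in absolute value, by (12).

The second is the centred test average of $h=G_t(\Sigma)\Phi(x)$. By (11), $\|h\|_\infty\le1/\lambda$ and $\|h\|_2^2\le1/\lambda$. By (9), this term has $L^p$ norm at most $2B$.

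The third is $-\gamma\sum_s\zeta_s(h_s)$ with $h_s=S^{t-s}\Phi(x)$. For every $f\in\mathcal F$,
$$\gamma\sum_{s\ge0}\|S^sf\|_2^2\le\|f\|^2, \tag{16}$$
because $\sum_{s\ge0}\gamma u(1-\gamma u)^{2s}\le1$. Thus (14) applies with $H=1$.

Adding the three bounds gives $K\le\sqrt{2/\lambda}\,\mathcal A_\lambda(\beta)+2B+K/2$. Since $K$ is finite,
$$K\le4\Delta/\sqrt\lambda. \tag{17}$$

*Step 4: an identity for the imbalance.* Summing (15) over $t=0,\dots,n-1$ gives
$$\sum_{s=1}^nf_{s-1}=\sum_{t=0}^{n-1}G_t(\Sigma)\hat\mu-\sum_{s=1}^nG_{n-s}(\Sigma)\eta_s.$$
Take the inner product with $\iota^*g$, and use $w_sg(x_s)=\zeta_s(g)+\langle f_{s-1},\iota^*g\rangle$. With $r_t=g-g^{[t]}$ and $\bar r=\frac1n\sum_{t<n}r_t$, we obtain
$$D(g)=-\langle\beta,\bar r\rangle_2-\Big(\frac1m\sum_j\bar r(x_j^{\rm te})-\mathbf E_{\rm te}\bar r\Big)+\frac1n\sum_{s=1}^n\zeta_s(r_{n-s}).$$

Put $\tau=\mathcal A_\lambda(g)+\|g\|_\infty\sqrt\lambda$ and $H=\tau\sqrt{2/\lambda}$. By (12), $\|r_t\|_\infty\le H$ and $\frac1n\sum_{t<n}\|r_t\|_2^2\le\lambda H^2$. The latter is the same as $\gamma\sum_{t<n}\|r_t\|_2^2\le H^2$.

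By (13), the first term is at most $2\tau\Delta$ in absolute value. By (9), the second has $L^p$ norm at most $2B\lambda H\le3\tau\Delta$. Since $1/n=\lambda\gamma$, (14) and (17) bound the $L^p$ norm of the third by $\lambda KH/2\le3\tau\Delta$. The sum is $8\tau\Delta$. ∎

**Proof of Lemma 5.** By Jensen's inequality, the class $\mathcal H=\{g_\theta\}$ inherits the covering bound of Assumption 2 for every probability measure on $\mathcal X$.

Let $J\ge0$ be the largest integer with $2^{-J}\rho\ge\sqrt\lambda$. Put $u_j=2^{-j}\rho$ for $j\le J$, and $u_{J+1}=\lambda$. Choose $u_j$-nets $\mathcal H_j\subseteq\mathcal H$ in $L_2(\mathrm P_{\rm tr})$ of size at most $(e/u_j)^d$. For $g\in\mathcal H$, let $\pi_{J+1}g$ be a nearest point to $g$ in $\mathcal H_{J+1}$. For $j\le J$, let $\pi_jg$ be a nearest point to $\pi_{j+1}g$ in $\mathcal H_j$, with a fixed rule for ties.

*The chain.* Since $u_{j+1}\ge u_j^2/4$, there are at most $(4e/u_j^2)^d\le(e/u_j)^{3d}$ links $\pi_{j+1}g-\pi_jg$ at level $j\le J$. By (6), the $p$th root of this number is at most $e^{1/2}2^{j/2}$.

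Each link has $L_2$ norm at most $u_j$ and supremum norm at most $2$, and $\sqrt\lambda\le u_j$. Lemma 4 therefore bounds the $L^p$ norm of its imbalance by $24u_j\Delta$. For each element of $\mathcal H_0$ the bound is $16\rho\Delta$, and $|\mathcal H_0|^{1/p}\le e$.

The $L^p$ norm of a maximum of $N$ variables is at most $N^{1/p}$ times their largest $L^p$ norm. As $D$ is linear,
$$\Big\|\sup_g|D(\pi_{J+1}g)|\Big\|_{L^p}\le16e\rho\Delta+24e^{1/2}\rho\Delta\sum_{j\ge0}2^{-j/2}\le c\rho\Delta.$$
By Markov's inequality, the supremum is at most $c\rho\Delta$ outside an event of probability $e^{-p}$.

*The remainder.* Let $h=|g-\pi_{J+1}g|$, so that $\mathbf E_{\rm tr}h\le\lambda$ and $\mathbf E_{\rm te}h\le B\lambda$. Put $q=\rho/\sqrt\lambda\ge1$. The class $\{|g-g'|:g,g'\in\mathcal H\}$ has $L_1$ covering numbers at radius $\lambda/16$ of at most
$$(32e/\lambda)^{2d}\le\exp\big(10d\log(e/\rho)+4d\log q\big)\le\exp\big(2p\log(eq)\big).$$
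Apply Theorem 14 to the training inputs with $u=\lambda\log(eq)$, and to the test inputs with $u=B\lambda\log(eq)$. Both $n\lambda$ and $mB\lambda$ are at least $c_0p\ge1024p$. Hence, outside an event of probability $2e^{-p}$, all the functions $h$ satisfy
$$\frac1n\sum_ih(x_i)\le4\lambda\log(eq),\qquad\frac1m\sum_jh(x_j^{\rm te})\le4B\lambda\log(eq)\le4B\lambda q\le4\rho\Delta.$$

Since $\mathbf E|w_i|^p\le K^p$, we have $(\frac1n\sum_i|w_i|^p)^{1/p}\le eK$ outside a further event of probability $e^{-p}$. Hölder's inequality and $h\le2$ then give
$$\frac1n\sum_i|w_i|h(x_i)\le eK\,2^{1/p}\big(4\lambda\log(eq)\big)^{1-1/p}\le cK\lambda\cdot\lambda^{-1/p}\log(eq).$$
By (6), $\lambda^{-1/p}=(q/\rho)^{2/p}\le(eq)^{1/3}$. The right side is therefore at most $cK\lambda q=cK\sqrt\lambda\,\rho$, which is at most $c\rho\Delta$ by (17).

Thus $|D(g-\pi_{J+1}g)|\le c\rho\Delta$ for all $g$. Adding the bound for the chain completes the proof. ∎

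**Proof of Lemma 6.** Given the inputs, the weights are fixed and the labels are independent. We may assume that some weight is nonzero. Let $Z$ be the supremum in the statement.

Under Assumption 2, changing $y_i$ changes $Z$ by at most $2|w_i|/n$. McDiarmid's inequality gives $Z\le\mathbf EZ+\sqrt{2\log(2/\delta)/M}$ with probability at least $1-\delta/2$. By symmetrization with independent signs $\sigma_i$,
$$\mathbf EZ\le2\,\mathbf E\sup_\theta\Big|\frac1n\sum_i\sigma_iw_i\,l(x_i,y_i,\theta)\Big|.$$
Given the labels, this process is sub-Gaussian for the metric $M^{-1/2}\|\cdot\|_{L_2(\nu)}$, where the probability measure $\nu$ puts mass proportional to $w_i^2$ at $(x_i,y_i)$. Dudley's entropy bound [van der Vaart and Wellner, 1996, Corollary 2.2.8] gives
$$\mathbf EZ\le\frac c{\sqrt M}\int_0^1\sqrt{d\log(e/u)}\,du\le c\sqrt{d/M}.$$

For a linear class, $Z\le C\,\|\frac1n\sum_iw_i(\Upsilon(x_i,y_i)-\mathbf E_{y|x_i}\Upsilon(x_i,y))\|$. This norm has second moment at most $R^2/M$ and bounded differences $2R|w_i|/n$. McDiarmid's inequality again gives the claim. ∎

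**Proof of Corollary 9.** Take $p=4$. By Lemma 3, the label noise has second moment at most $\mathbf E\sum_iw_i^2/n^2\le36B/n$. Lemma 4 and (2) then give (i).

For (ii), condition (5) holds for large $n$, and Lemma 4 gives $D(g)=o_P(n^{-1/2})$. In (15), the test term and the martingale increments are centred and mutually orthogonal. Using (11), (12), (16) and $\mathbf E\|\eta_s\|^2\le\mathbf Ew_s^2$, we obtain
$$\mathbf E\frac1n\sum_i\big(w_i-\beta(x_i)\big)^2=\frac1n\sum_{t<n}\mathbf E\|f_t-\beta\|_2^2\le2\mathcal A_\lambda(\beta)^2+\frac1{m\lambda}+\frac{36B}{n\lambda}.$$
This tends to zero, because $a+b>1$ forces $a>0$. Conditioning on the inputs shows that
$$\sqrt n\,\mathcal E=\frac1{\sqrt n}\sum_i\beta(x_i)\big(l(x_i,y_i)-g(x_i)\big)+o_P(1).$$
The central limit theorem finishes the proof. ∎

**Proof of Proposition 10.** Put mass $1/2$ uniformly on a set $A$ of $n^3$ points, and mass $1/2$ uniformly on $J=\lceil n/\log^2n\rceil$ other points. Let $y=\mathbf 1\{x\in A\}$. Write $n_A$ for the number of training points in $A$, and $q_x$, $q_A$ for the test frequencies of $x$ and $A$.

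A union bound and Chernoff's inequality show that the following hold with probability tending to one:

- All points of the two samples that fall in $A$ are distinct.
- We have $n_A/n=\frac12+o(1)$ and $q_A=\frac12+o(1)$.
- Each of the other $J$ points has frequency $(1+o(1))/(2J)$ in both samples, uniformly.

Let $v_x=\frac1n\sum_{i:x_i=x}w_i$. For the kernel (7),
$$2\epsilon^2=\Big(\sum_xv_x-1\Big)^2+\sum_x(v_x-q_x)^2.$$
This is strictly convex in the values $v_x$ at the $n_A+J$ distinct training points. Its unconstrained minimizer is
$$v_x=q_x+\tau,\qquad\tau=1-\sum_xv_x=\frac{q_A}{n_A+J+1}=\frac{1+o(1)}n.$$
Sharing each $v_x$ equally among the copies of $x$ gives weights $1+o(1)$, whose mean is within $2/n$ of one. These weights are feasible, so every solution of the program has these values $v_x$. Its error is $q_A-n_A\tau=(J+1)\tau=(1+o(1))/\log^2n$. ∎

**Proof of Theorem 12.** We use two priors with matching moments, a method going back to Lepski et al. [1999]. Related mixture constructions for missing data appear in Robins et al. [2009] and Zeng et al. [2024].

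*The problems.* Let
$$J=\lceil\sqrt{\log n}\,\rceil+1,\qquad N=\lceil2ne^J\rceil,\qquad u=\tfrac14N^{-a/2},\qquad v=\tfrac14N^{-b/2}.$$
Take $N$ blocks of two points $(j,1),(j,2)$. For $z\in[\frac14,\frac12]^N$, define the problem as follows.

| Point | $N\,\mathrm P_{\rm tr}$ | $N\,\mathrm P_{\rm te}$ | $g=\mathrm P(y=1\mid x)$ |
|---|---|---|---|
| $(j,1)$ | $z_j$ | $z_j+u$ | $v/z_j$ |
| $(j,2)$ | $1-z_j$ | $1-z_j-u$ | $0$ |

Then $|\beta-1|\le N^{-a/2}$ and $0\le g\le N^{-b/2}$, so $B=2$ is valid.

A function $h$ supported on these $2N$ points has $\|h\|^2\le2\sum_xh(x)^2\le4N\|h\|_\infty^2$. Therefore
$$\mathcal A_\lambda(h)\le\|h\|_\infty\min(1,2\sqrt{N\lambda})\le2\|h\|_\infty(N\lambda)^{s/2}\qquad\text{for all }s\in[0,1].$$
Also $\mathcal A_\lambda(1)\le\sqrt{2\lambda}$, and $\mathcal A_\lambda$ is a norm. Hence (2) holds with $\kappa=4$. For the comment on Lam et al. [2020], note that $L\succeq I/(8N)$, so $g=L^{b/2}h$ for some $h$ with $\|h\|_2\le3$.

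The population risk is
$$\mathbf E_{\rm te}\,g=v+\frac{uv}N\sum_{j=1}^N\frac1{z_j}.$$

*The priors.* Consider the nodes $\frac14(1+i/J)$ for $i=0,\dots,J$. Let $\nu_0$ put mass $2^{1-J}\binom Ji$ on the nodes with $i$ even, and let $\nu_1$ do the same for $i$ odd. A $J$th finite difference annihilates polynomials of degree less than $J$, so $\nu_0$ and $\nu_1$ agree on these polynomials. The identity $\sum_i(-1)^i\binom Ji\frac1{x+i}=J!/\prod_{i=0}^J(x+i)$ at $x=J$ gives
$$\int\frac{d\nu_0}z-\int\frac{d\nu_1}z=\frac{2^{3-J}}{\binom{2J}J}\ge8\cdot8^{-J}.$$
Under hypothesis $r\in\{0,1\}$, draw the $z_j$ iid from $\nu_r$.

*The hypotheses cannot be distinguished.* The block indices of the $2n$ observations are iid uniform and independent of $z$. Within block $j$, a labelled training point has three outcomes, with probabilities $v$, $z_j-v$ and $1-z_j$. A test point has two outcomes, with probabilities $z_j+u$ and $1-z_j-u$. All of these are affine in $z_j$.

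Given the block indices, the likelihood is thus a product over blocks of polynomials in $z_j$, each of degree at most the number of observations in that block. The two mixtures coincide unless some block receives at least $J$ observations. Their total variation distance is therefore at most
$$N(2n/N)^J\le2n\,e^{-J(J-1)}\le2e^{-(J-1)}\longrightarrow0.$$

*The risks differ.* Put $\omega=uv\,8^{-J}$, so that $\omega\ge n^{-(a+b)/2}e^{-c\sqrt{\log n}}$. The prior means of $\mathbf E_{\rm te}\,g$ differ by at least $8\omega$. Under either prior, its standard deviation is at most $uv/\sqrt N=o(\omega)$. Given $z$, the test average of $g$ has standard deviation at most $4v/\sqrt n$, which is also $o(\omega)$ because $a<1$.

Either target therefore lies within $\omega$ of its prior mean with probability $1-o(1)$. Suppose that $T$ were within $\omega$ of the target with probability above $2/3$ for every $z$. Choosing the prior mean nearest to $T$ would then give a test with both error probabilities at most $\frac13+o(1)$. This contradicts the bound on the total variation distance. ∎
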